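\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{Convex data-driven control under aperiodic sampling\\ with order-optimal sampling intervals for small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constant state feedback with aperiodic sampling for an unknown continuous-time linear plant, given noisy data whose state-input matrix has full row rank.
Berberich, Wildhagen, Hertneck and Allg\"ower bounded the maximum sampling interval (MSI) in this setting by sufficient conditions whose design version is nonconvex.
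We give design conditions that are convex in all variables and that, on a sufficiently fine time grid, are feasible whenever theirs are.
Our main result compares this design with the best possible gain as the noise level $\varepsilon$ tends to zero.
It assumes that the true plant is stabilizable but not Hurwitz, and that the set of consistent plants lies between two balls around it with radii proportional to $\varepsilon$.
The optimal robust MSI is then bounded, of order $\log(1/\varepsilon)$, or of order $\varepsilon^{-1/\nu}$, where $\nu$ is the size of the largest Jordan block at zero.
We determine the case for every such plant and prove that the convex design attains the optimal order.
The earlier bounds stay bounded throughout the logarithmic case.
For fixed data, we also give larger sum-of-squares hierarchies that are necessary and sufficient for analysis and for design.
\end{abstract}

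\section{Introduction}
Let the plant $\dot x=Ax+Bu$ be controlled by $u(t)=Kx(t_k)$ on $[t_k,t_{k+1})$.
The maximum sampling interval (MSI) is the supremum of all $h$ for which the loop is stable whenever $t_{k+1}-t_k\le h$ for all $k$.
It measures how rarely the controller can be updated, and many methods bound it when a model is known \cite{hetel}.
When only noisy data are known, the bound has to hold for every plant that could have produced them.

Berberich, Wildhagen, Hertneck and Allg\"ower \cite{source} introduced this problem.
Following \cite{waarde}, they described the consistent plants by a quadratic matrix inequality and imposed the time-delay conditions of Fridman \cite{fridman} on all of them.
This gives linear matrix inequalities (LMIs) for analysis \cite[Theorem~4]{source} and nonconvex inequalities for design \cite[Theorem~5]{source}.
Wang et al.\ later used looped functionals, with convex sufficient design conditions \cite{wang1} and with polytopic noise models \cite{wang2}.
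Discrete-time plants are treated in \cite{wild1,wild2}, and sampling of the experiment in \cite{eising,wakaiki}.
The trade-off between model uncertainty and control frequency is examined in \cite{roemer} through sufficient conditions.
We know of no earlier result that compares a data-driven MSI bound for continuous-time plants with the best value that the data permit.

In this paper, we obtain three results for data of full row rank.
\begin{enumerate}
\item[a)] We give LMIs for analysis and for design that certify every pair $(K,h)$ certified in \cite{source}, once a time grid is fine enough (Theorems~\ref{thm:analysis} and~\ref{thm:design}).
\item[b)] Our main result, Theorem~\ref{thm:main}, concerns consistent sets that shrink to a stabilizable plant at the same rate in all directions. It determines the order of the best robust MSI over all constant gains and shows that the convex design attains it. If the plant has one simple positive pole and all other poles are in the open left half-plane, the ratio of the designed to the optimal MSI tends to one. For the conditions of \cite{source}, this ratio tends to zero, even if they are solved globally.
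\item[c)] For fixed data, we give LMI hierarchies that are necessary and sufficient for robust stability and for the existence of a robustly stabilizing gain (Theorems~\ref{thm:exact} and~\ref{thm:exactdesign}). They are much larger than the LMIs in a).
\end{enumerate}
We do not bound the required grid size or hierarchy level in advance.

The tools have model-based precedents.
Convex sampled-data design with clock-dependent Lyapunov functions was developed by Briat \cite{briat}; see also \cite{geromel}, and \cite{giorgetti} for norm-bounded uncertainty.
The piecewise affine discretization follows \cite{allerhand}.
Here the sampling intervals may be arbitrarily short, and the multiplier depends on the interval length as well as on the clock. We use this dependence to obtain the ratio one in b).
The proof of b) also uses low-gain scaling \cite{lin,choi} and a variant of pathological sampling \cite{kalman}.
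For c), the closest works are the asymptotically exact quadratic tests of \cite{oishi}, the sum-of-squares conditions of \cite{seuret}, and the homogeneous Lyapunov functions of \cite{chesi,sun}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $L_2[0,T]$ norm of a signal.
Further, $\He M=M+M^\top$, $(x,u)$ is a stacked vector, and $\star$ is a block determined by symmetry.
Along a trajectory on $[0,T]$, we set $x_0=x(0)$ and $[V]=V(x(T))-V(x_0)$.
The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries}
We write $G=[A\ \ B]\in\R^{n\times(n+m)}$ for a plant and $G_\tr=[A_\tr\ \ B_\tr]$ for the unknown true plant.
As in \cite{source}, the columns of $X$, $U$, $\dot X$ are $N$ samples of the state, the input and the state derivative, and
\[
\dot X=G_\tr Z+B_d\hat D,\qquad Z=\begin{bmatrix}X\\U\end{bmatrix}.
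\]
The matrix $B_d$ is known and has full column rank. The unknown noise $\hat D$ belongs to
\[
\mathcal D=\{D\mid [D\ \ I]P_d[D\ \ I]^\top\succeq0\},\qquad
P_d=\begin{bmatrix}Q_d&S_d\\S_d^\top&R_d\end{bmatrix},\quad Q_d\prec0.
\]
The set of consistent plants is $\Sigma_c=\{G\mid \dot X=GZ+B_dD\text{ for some }D\in\mathcal D\}$.

A sampling sequence is \emph{$h$-admissible} if $t_0=0$, $0<t_{k+1}-t_k\le h$ and $t_k\to\infty$.
A gain $K$ \emph{achieves $h$ for $G$} if all closed-loop solutions tend to zero for every $h$-admissible sequence.
It \emph{achieves $h$} if this holds for every $G\in\Sigma_c$.
Our necessary conditions use only this weak property. Our sufficient conditions give exponential stability, uniformly in the plant and the sequence.
Over an interval of length $T$, the state is multiplied by
\[
\Phi(T)=I+\Gamma(T)C,\qquad \Gamma(T)=\int_0^Te^{As}\,ds,\qquad C=A+BK.
\]
Periodic sampling shows that $\Phi(T)$ is Schur stable for all $T\in(0,h]$ if $K$ achieves $h$ for $G$.

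We use Petersen's lemma \cite{petersen,bisoffi} in the following form. If $M$ is symmetric and $M+\He(E\Delta H)\prec0$ for all $\|\Delta\|\le1$, then $M+\mu EE^\top+\mu^{-1}H^\top H\prec0$ for some $\mu>0$.

\section{Data-driven system parametrization}
Define
\[
P_c=\begin{bmatrix}Q_c&S_c\\S_c^\top&R_c\end{bmatrix}
=\begin{bmatrix}-Z&0\\\dot X&B_d\end{bmatrix}P_d\begin{bmatrix}-Z&0\\\dot X&B_d\end{bmatrix}^\top .
\]
By \cite[Theorem~1]{source}, $\Sigma_c=\{G\mid [G\ \ I]P_c[G\ \ I]^\top\succeq0\}$.

\begin{assumption}\label{ass:rank}
The matrix $Z$ has full row rank.
\end{assumption}

Under this assumption $Q_c\prec0$, and completing the square gives the known representation \cite{bisoffi}
\begin{equation}\label{eq:ball}
\Sigma_c=\{\hat G+E\Delta F\mid\|\Delta\|\le1\},
\end{equation}
where $\hat G=-S_c^\top Q_c^{-1}$, $E=(R_c-S_c^\top Q_c^{-1}S_c)^{1/2}$ and $F=(-Q_c)^{-1/2}$.
The invertibility of $P_c$ assumed in \cite{source} amounts to Assumption~\ref{ass:rank} together with $E\succ0$.
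We allow singular $E$. The rank condition loses no generality, by the following fact.

\begin{proposition}\label{prop:rank}
If $K$ achieves some $h>0$ and $v_x^\top X+v_u^\top U=0$, then $v_x=0$ and $K^\top v_u=0$.
\end{proposition}
\begin{proof}
Fix $G\in\Sigma_c$. Then $G+y[v_x^\top\ \ v_u^\top]\in\Sigma_c$ for all $y\in\R^n$.
Every consistent plant satisfies $\trace\Phi(T)\le n$ for small $T$, and hence $\trace C\le0$.
Since $y$ is arbitrary, $v_x+K^\top v_u=0$.
Thus $C$ is the same for all these plants. It is invertible, because $\Phi(T)-I$ is.

Suppose that $v_x\ne0$, and take $y=tv_x/|v_x|^2$ with $t\to\infty$.
The characteristic polynomial of $A+yv_x^\top$ is $p-tq$, with $q$ monic of degree $n-1$.
So $n-1$ eigenvalues tend to the roots of $q$, and the last one is $t+O(1)$.
Choose $T\in(0,h]$ such that $\int_0^Te^{\lambda s}ds\ne0$ at each root $\lambda$ of $q$.
Then $|\det\Gamma(T)|\to\infty$.
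This contradicts $|\det\Gamma(T)\det C|=|\det(\Phi(T)-I)|\le2^n$.
\end{proof}

Hence a successful gain takes values in the range of $U$, and Assumption~\ref{ass:rank} holds once the input is restricted to this range.

\section{Stability analysis under aperiodic sampling}
We first recall the conditions to be improved.
For $P_1\succ0$, $R\succ0$ and matrices $P_2,P_3$, put $\zeta=P_2x+P_3f$, $\xi^0=(x,Kx)$ and $\xi^1=(x,K(x-hv))$.
The LMIs of \cite[Proposition~1]{fridman} state that the quadratic forms
\begin{equation}\label{eq:fridman}
\begin{aligned}
q_0(x,f)&=2x^\top P_1f+hf^\top Rf+2\zeta^\top(G\xi^0-f),\\
q_1(x,f,v)&=2x^\top P_1f-hv^\top Rv+2\zeta^\top(G\xi^1-f)
\end{aligned}
\end{equation}
are negative definite.
We say that the \emph{time-delay conditions} hold if one choice of $P_1,P_2,P_3,R$ does this for all $G\in\Sigma_c$.
The proofs of \cite[Theorems~4 and~5]{source} show that the hypotheses of either theorem imply the time-delay conditions.

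\subsection{LMIs on a time grid}
Let $J=[I_n\ \ 0]\in\R^{n\times(n+m)}$, $\bar K=[I\ \ K^\top]^\top$ and
\[
\mathcal L(W,W',\mu)=\begin{bmatrix}\mu Q_c&W+\mu S_cJ\\\star&\mu J^\top R_cJ-W'\end{bmatrix}.
\]
By a Schur complement, $\mathcal L(W,W',\mu)\prec0$ is equivalent to $\mu>0$ and
\[
W'\succ\mathcal R(W,\mu):=\He(J^\top\hat GW)+\mu J^\top E^2J+\mu^{-1}WF^2W.
\]
Fix an integer $L\ge1$.
The decision variables are matrices $W_{ij}\succ0$ of size $n+m$ and scalars $\mu_{ij}$, for $1\le j\le L$ and $0\le i\le j$, with a common initial value $W_{0j}=W_0$.
For each $j$ we require
\begin{equation}\label{eq:lmi}
\begin{aligned}
\mathcal L\big(W_{lj},\tfrac Lh(W_{ij}-W_{i-1,j}),\mu_{lj}\big)&\prec0,&&1\le i\le j,\quad l\in\{i-1,i\},\\
J(W_{lj}-W_0)J^\top&\prec0,&&l\in\{j-1,j\}\setminus\{0\}.
\end{aligned}
\end{equation}
The index $j$ locates the length of the sampling interval, and $i$ locates the time since the last sample.

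To describe what \eqref{eq:lmi} certifies, consider on $[0,T]$ the system
\begin{equation}\label{eq:aux}
\dot x=\hat G\xi+Ew,\qquad \xi=(x,Kx_0),\qquad z=F\xi.
\end{equation}
The consistent plants correspond to $w=\Delta z$. For $P\succ0$ we introduce two properties.
\begin{enumerate}
\item[(D1)] $\He(P(A+BK))\prec0$ for all $G\in\Sigma_c$.
\item[(D2)] For each $T\in(0,h]$ there are a continuous $\mu:[0,T]\to(0,\infty)$ and $c>0$ such that, for all $x_0$ and all $w\in L_2$,
\[
[x^\top Px]+\int_0^T\frac{|z|^2-|w|^2}{\mu}\,d\tau\le-c\,(|x_0|^2+\|w\|^2).
\]
\end{enumerate}

\begin{theorem}\label{thm:analysis}
Let Assumption~\ref{ass:rank} hold, and fix $h>0$, $K$ and $P\succ0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Properties (D1) and (D2) hold.
\item[(ii)] For some $L$, the LMIs \eqref{eq:lmi} have a solution with $W_0J^\top=\bar KP^{-1}$.
\item[(iii)] They have such a solution for all sufficiently large $L$.
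\end{enumerate}
In this case there is $c>0$ with
\begin{equation}\label{eq:decay}
\Phi(T)^\top P\Phi(T)\preceq(1-cT)P\qquad(0\le T\le h)
\end{equation}
for all $G\in\Sigma_c$, so $K$ achieves $h$ with uniform exponential stability.
Moreover, the time-delay conditions imply (i) with $P=P_1$.
\end{theorem}
\begin{proof}
Put $Q=P^{-1}$. Clearly (iii) implies (ii).

\emph{(ii) implies (i) and \eqref{eq:decay}.}
Let $(j-1)h/L<T\le jh/L$. Let $W(\tau)$ and $\mu(\tau)$ be the piecewise affine functions with values $W_{ij}$ and $\mu_{ij}$ at $\tau=ih/L$.
Since $\mathcal L$ is linear and there are finitely many strict inequalities, some $c\in(0,1/h)$ independent of $T$ satisfies
\[
\dot W\succeq\mathcal R(W,\mu)+cJ^\top E^2J,\qquad JW(T)J^\top\preceq(1-cT)Q.
\]
Along \eqref{eq:aux}, put $p=W^{-1}\xi$. As $\dot\xi=J^\top(\hat G\xi+Ew)$,
\[
\frac d{d\tau}\,\xi^\top W^{-1}\xi\le2w^\top EJp-(\mu+c)|EJp|^2-\frac{|z|^2}\mu\le\frac{|w|^2}{\mu+c}-\frac{|z|^2}\mu .
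\]
The initial value of $\xi^\top W^{-1}\xi$ is $x_0^\top Px_0$, because $\xi(0)=W_0J^\top Px_0$.
Also $\xi^\top W^{-1}\xi\ge x^\top(JWJ^\top)^{-1}x$. Therefore
\[
x(T)^\top Px(T)\le(1-cT)\Big(x_0^\top Px_0+\int_0^T\Big(\frac{|w|^2}{\mu+c}-\frac{|z|^2}\mu\Big)d\tau\Big).
\]
This gives (D2) with the multiplier $\mu/(1-cT)$.
Taking $w=\Delta z$ gives \eqref{eq:decay}, and $T\to0$ then gives (D1).

\emph{(i) implies (iii).}
Fix $T\in(0,h]$ and its multiplier $\mu$. We first show, by a bounded real argument, that the solution of
\begin{equation}\label{eq:ric}
\dot W=\mathcal R(W,\mu),\qquad W(0)=\bar KQ\bar K^\top
\end{equation}
exists on $[0,T]$ and satisfies $JW(T)J^\top\prec Q$.
For $t\le T$, let $p$ solve $-\dot p=\hat G^\top Jp+Fv$ with $p(t)=q$, and set
\[
\mathcal J_t(q,v)=p(0)^\top\bar KQ\bar K^\top p(0)+\int_0^t\mu\,(|EJp|^2-|v|^2)\,d\tau .
\]
By (D2), the map $(x_0,w)\mapsto(x(T),z)$ is a strict contraction for the squared norm $x_0^\top Px_0+\int|w|^2/\mu$.
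Its transpose is $(y,v)\mapsto(\bar K^\top p(0),EJp)$, where $p(T)=J^\top y$.
The transpose is a strict contraction for the dual norm. Thus, for some $\theta<1$,
\begin{equation}\label{eq:dual}
\mathcal J_T(J^\top y,v)\le\theta\,y^\top Qy-(1-\theta)\int_0^T\mu|v|^2d\tau .
\end{equation}
Taking $y=0$ and extending $v$ by zero shows that $\mathcal J_t(0,v)\le-(1-\theta)\int_0^t\mu|v|^2$.
The quadratic forms $\mathcal J_t$ are uniformly bounded, so $\mathcal J_t(q,v)\le c|q|^2$ for all $t,q,v$.
As long as $W$ exists, differentiating $p^\top Wp$ gives
\[
q^\top W(t)q=\mathcal J_t(q,v)+\int_0^t\mu\,|v-\mu^{-1}FWp|^2d\tau .
\]
Hence $q^\top W(t)q=\max_v\mathcal J_t(q,v)\in[0,c|q|^2]$.
This excludes finite escape, and \eqref{eq:dual} gives $JW(T)J^\top\preceq\theta Q$.
After extending $\mu$ continuously, $JWJ^\top\prec Q$ holds on a closed interval $I_T$ that is a neighborhood of $T$ in $[0,h]$.

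For short intervals, (D1) and Petersen's lemma give a constant $\mu>0$ with $J\mathcal R(\bar KQ\bar K^\top,\mu)J^\top\prec0$.
The corresponding solution of \eqref{eq:ric} has $J\dot WJ^\top\prec0$ on some $I_0=[0,\tau_0]$ with $\tau_0>0$.

Choose finitely many of these intervals whose relative interiors cover $[0,h]$.
For each of them replace \eqref{eq:ric} by
\[
\dot W=\mathcal R(W,\mu)+\beta I,\qquad W(0)=W_0:=\bar KQ\bar K^\top+\diag(0,\beta I_m).
\]
For a common small $\beta>0$, existence and the strict inequalities above persist by continuous dependence.
The new solutions are positive definite, since $W_0\succ0$ and $\dot W\succeq\He(J^\top\hat GW)$.
They satisfy $\mathcal L(W,\dot W,\mu)\prec0$.
For all large $L$, each cell $[(j-1)h/L,jh/L]$ lies in one of the chosen intervals.
Let $W_{ij}$ and $\mu_{ij}$ be the values at $ih/L$ of the functions belonging to that interval.
The difference quotients converge uniformly to $\dot W$, so \eqref{eq:lmi} holds for all large $L$.

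\emph{The time-delay conditions imply (i).}
Setting $f=G\xi^0$ in $q_0$ gives (D1).
Let $\hat q_i$ be $q_i$ at $G=\hat G$. Petersen's lemma gives $\mu_0,\mu_1,c>0$ with
\[
\hat q_i+(\mu_i+c)|E\zeta|^2+|F\xi^i|^2/\mu_i\le-c(|x|^2+|f|^2),\qquad i=0,1.
\]
Along \eqref{eq:aux}, insert $f=\dot x$ and $v=(x-x_0)/\tau$, and combine the two inequalities with weights $1-\tau/h$ and $\tau/h$.
The same combination of $\xi^0,\xi^1$ is $\xi$. Let $\mu(\tau)$ be that combination of $\mu_0,\mu_1$.
Consider Fridman's functional $\mathcal V=x^\top P_1x+(h-\tau)\int_0^\tau\dot x^\top R\dot x\,ds$.
Jensen's inequality and the joint convexity of $(z,\mu)\mapsto|z|^2/\mu$ give
\[
\dot{\mathcal V}+c(|x|^2+|\dot x|^2)\le2\zeta^\top Ew-(\mu+c)|E\zeta|^2-\frac{|z|^2}\mu\le\frac{|w|^2}{\mu+c}-\frac{|z|^2}\mu .
\]
For fixed $T$, $|x_0|^2$ is bounded by a multiple of $\|x\|^2+\|\dot x\|^2$. Integration therefore gives (D2).
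\end{proof}

For a given $K$, the side condition in (ii) is the linear equation $W_0J^\top=\bar KJW_0J^\top$, so $P$ need not be chosen in advance.
The test consists of $O(L^2)$ LMIs of size at most $2(n+m)$, whatever the data length.

\begin{remark}
The form of Fridman's functional is not essential. Property (D2) follows from any functional along \eqref{eq:aux} with $\mathcal V(0)=x_0^\top Px_0$, $\mathcal V(T)\ge x(T)^\top Px(T)$ and $\dot{\mathcal V}+(|z|^2-|w|^2)/\mu\le-c(|\xi|^2+|w|^2)$.
The functional may depend on $T$, as looped functionals do.
Conditions that exploit the constancy of $G$, or that use nonquadratic Lyapunov functions, need not have this form. The next theorem covers them.
\end{remark}

\subsection{A necessary and sufficient hierarchy}
Let $a=\|\hat G\|+\|E\|\|F\|$ and $\kappa\ge\|K\|$.
Treat $\omega=(x,v,T,G)$, with $x,v\in\R^n$, as a vector of indeterminates, and define
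\[
\mathcal G(\omega)=\diag\big([G\ \ I]P_c[G\ \ I]^\top,\ na^2-\|G\|_F^2,\ T,\ h^2-T^2,\ 1-|x|^2,\ |x|^2-1,\ 1-|v|^2\big).
\]
Then $\Omega=\{\mathcal G\succeq0\}$ is the set where $|x|=1$, $|v|\le1$, $T\in[0,h]$ and $G\in\Sigma_c$.
Let $\mathcal Q_\ell$ be the cone of polynomials $s+\trace(S\mathcal G)$, where the scalar $s$ and the matrix $S$ are sums of squares of degree at most $2\ell$.
Some constant minus $|\omega|^2$ lies in $\mathcal Q_0$.
Under this condition, the Positivstellensatz of Scherer and Hol \cite{scherer} states that every polynomial positive on $\Omega$ lies in some $\mathcal Q_\ell$.

For $r\ge1$ put
\[
y_r=\sum_{j=0}^{r-1}\frac{(TA)^j}{(j+1)!}\,Cx+\eta_rv,\qquad \eta_r=a(1+\kappa)e^{ah}\frac{(ah)^r}{r!}.
\]
We look for a polynomial $V(x,G)$, homogeneous of degree $2q\ge2$ in $x$ and of degree at most $\ell$ in $G$, such that
\begin{equation}\label{eq:sos}
V\in\mathcal Q_\ell,\qquad-\partial_rV-1\in\mathcal Q_\ell,\qquad\text{where }\ \partial_rV=\frac{V(x+Ty_r,G)-V(x,G)}T .
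\end{equation}
The quotient is a polynomial that depends linearly on $V$. Hence \eqref{eq:sos} is a finite LMI problem for fixed $(q,r,\ell)$.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass:rank}, $K$ achieves $h$ if and only if \eqref{eq:sos} is feasible for some $(q,r,\ell)$.
In this case the closed loop is exponentially stable, uniformly over $\Sigma_c$ and all $h$-admissible sequences.
\end{theorem}

The proof is in Appendix~A.

\section{Controller design under aperiodic sampling}
The gain enters Theorem~\ref{thm:analysis} only through the side condition on $W_0$. Removing this condition gives a convex design.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:rank} hold. If \eqref{eq:lmi} is feasible, then
\[
K=[0\ \ I_m]\,W_0J^\top(JW_0J^\top)^{-1}
\]
achieves $h$ with uniform exponential stability.
The LMIs are feasible for some $L$, and then for all large $L$, if and only if some pair $(K,P)$ satisfies (D1) and (D2).
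In particular, they are feasible for all large $L$ whenever the conditions of \cite[Theorem~5]{source} are.
\end{theorem}
\begin{proof}
With $P=(JW_0J^\top)^{-1}$, the stated gain satisfies $W_0J^\top=\bar KP^{-1}$. All claims follow from Theorem~\ref{thm:analysis}.
\end{proof}

Unlike the alternating scheme of \cite{source}, this design needs no initial gain and fixes no matrix variable.

An exact design is possible at a higher cost. We treat $K$ as a further indeterminate and average over it, an idea from parametric polynomial optimization \cite{lasserre}.
Let $\mathcal K=\{K\mid |K_{ij}|\le b\text{ for all }i,j\}$ and $\kappa=b\sqrt{mn}$, and append the entries $b^2-K_{ij}^2$ to $\mathcal G$.
We look for polynomials $V(x,G,K)$ as above and $p(K)$, both of degree at most $\ell$ in $K$, with
\begin{equation}\label{eq:sosdesign}
V\in\mathcal Q_\ell,\qquad-\partial_rV-p\in\mathcal Q_\ell,\qquad\int_{\mathcal K}p(K)\,dK=1.
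\end{equation}

\begin{theorem}\label{thm:exactdesign}
Under Assumption~\ref{ass:rank}, some gain achieves $h$ if and only if the LMI problem \eqref{eq:sosdesign} is feasible for some positive integers $(b,q,r,\ell)$.
Every $K\in\mathcal K$ with $p(K)>0$ then achieves $h$.
\end{theorem}

The proof is in Appendix~B.
The size of \eqref{eq:sosdesign} grows rapidly with the dimensions and degrees. We therefore ask how much is lost by using \eqref{eq:lmi} instead.

\section{Optimality of the convex design for small noise}
Consider a family of data sets for the same true plant, indexed by $\varepsilon\to0$.
Write $\mathbb B(\varepsilon)=\{G\mid\|G-G_\tr\|\le\varepsilon\}$.

\begin{assumption}\label{ass:noise}
The pair $(A_\tr,B_\tr)$ is stabilizable, $A_\tr$ is not Hurwitz, and $\mathbb B(c_0\varepsilon)\subseteq\Sigma_c\subseteq\mathbb B(\varepsilon)$ for some $c_0>0$ independent of $\varepsilon$.
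\end{assumption}

A Hurwitz plant needs no control for small $\varepsilon$, and boundedness of $\Sigma_c$ implies Assumption~\ref{ass:rank}.
To interpret the inclusions, take the noise model $B_d=I$, $Q_d=-I$, $S_d=0$, $R_d=\bar d^2NI$ used in \cite{source}.
Then $G\in\Sigma_c$ means $\|(G_\tr-G)Z+\hat D\|\le\bar d\sqrt N$.
So the inclusions hold with $\varepsilon=2\bar d\sqrt N/\sigma_{\min}(Z)$, provided that $Z$ has bounded condition number and $\|\hat D\|\le\theta\bar d\sqrt N$ for a fixed $\theta<1$.

We compare three suprema over $h$:
\begin{itemize}
\item $h_{\rm td}(\varepsilon)$, for which some gain satisfies the time-delay conditions;
\item $h_{\rm c}(\varepsilon)$, for which \eqref{eq:lmi} is feasible for some $L$;
\item $h^*(\varepsilon)$, for which some gain achieves $h$.
\end{itemize}
By Theorems~\ref{thm:analysis} and~\ref{thm:design}, $h_{\rm td}\le h_{\rm c}\le h^*$. The definition of $h^*$ involves no Lyapunov function.
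Further, let $h_{\rm q}$ be the supremum of all $h$ for which the true plant alone satisfies \eqref{eq:decay} with some $K,P,c$. This is the best quadratic MSI bound given an exact model.

In suitable coordinates $x=(x_+,y,x_-)$,
\[
A_\tr=\diag(A_+,A_0,A_-),\qquad B_\tr=[B_+^\top\ \ B_0^\top\ \ B_-^\top]^\top,
\]
where the eigenvalues of the three blocks have positive, zero and negative real part. Some blocks may be absent.
Let $\alpha\ge0$ be the largest real part of an eigenvalue of $A_\tr$.
Let $\nu$ be the size of its largest Jordan block at $0$, with $\nu=0$ if $A_\tr$ is invertible.
Call the plant \emph{obstructed} if $A_\tr$ has a nonreal eigenvalue with nonnegative real part, or if $B_+$ has linearly dependent rows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:noise}, the following holds as $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] If the plant is obstructed, then $h^*(\varepsilon)$ is bounded and $h_{\rm c}(\varepsilon)\to h_{\rm q}>0$.
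\item[(b)] If it is not obstructed and $\alpha>0$, then
\[
\frac{1-o(1)}{3(\nu+1)}\log\frac1\varepsilon\le\alpha h_{\rm c}(\varepsilon)\le\alpha h^*(\varepsilon)\le\log\frac1\varepsilon+O(1),
\qquad\text{whereas}\quad\alpha h_{\rm td}(\varepsilon)\le4 .
\]
If, in addition, $\alpha$ is a simple eigenvalue and all other eigenvalues have negative real part, then
\[
\alpha h_{\rm c}(\varepsilon)\ge\log\frac1\varepsilon-\log\log\frac1\varepsilon-O(1),
\]
and hence $h_{\rm c}(\varepsilon)/h^*(\varepsilon)\to1$.
\item[(c)] If it is not obstructed and $\alpha=0$, then
\[
c_1\varepsilon^{-1/\nu}\le h_{\rm c}(\varepsilon)\le h^*(\varepsilon)\le c_2\varepsilon^{-1/\nu}
\]
for small $\varepsilon$, with $c_1,c_2>0$ depending only on the plant and on $c_0$.
\end{enumerate}
In every case, $\liminf_{\varepsilon\to0}h_{\rm c}(\varepsilon)/h^*(\varepsilon)>0$.
\end{theorem}

We prove the upper and the lower bounds separately.

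\subsection{Proof of the upper bounds}
\begin{lemma}\label{lem:upper}
Suppose that $K$ achieves $h$ for the plant $(A,B)$, decomposed as above.
\begin{enumerate}
\item[(i)] If $A$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$, then $h<2\pi/\operatorname{Im}\lambda$.
\item[(ii)] If $B_+$ has dependent rows, then $h$ is bounded by a number depending only on $A$.
\item[(iii)] Suppose that $A$ has an eigenvalue $\beta>0$ and no nonreal eigenvalue with positive real part. If $K$ also achieves $h$ for $(A+\delta I,B)$, where $0<\delta\le1/h$, then $\delta(e^{\beta h}-1)\le9n\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $v^*A=\lambda v^*$ with $v\ne0$. Then $v^*(\Phi(T)x-x)=(e^{\lambda T}-1)\lambda^{-1}v^*Cx$.
The factor $e^{\lambda T}-1$ is real and negative at $T=\pi/\operatorname{Im}\lambda$, and real and nonnegative at $T=2\pi/\operatorname{Im}\lambda$.
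At every state, one of these two intervals therefore does not decrease $\operatorname{Re}v^*x$.
If both were admissible, a solution starting with $\operatorname{Re}v^*x>0$ could be kept away from zero.

(ii) Put $M=e^{A_+}$.
Write $M^{-j}(M-I)^{-1}=q_j(M)$, with $q_j$ of smaller degree than the minimal polynomial of $M$.
Since $M^{-j}\to0$, the coefficients of $q_j$ tend to zero.
For large $j$, the polynomial $p(s)=s^j(s-1)q_j(s)=\sum_{i\ge1}p_is^i$ thus satisfies $p(1)=0$, $p(M)=I$ and $\sum|p_i|\le1$.
Under a constant input $u$,
\[
x_+(i)-x_+(0)=(M^i-I)\big(x_+(0)+A_+^{-1}B_+u\big),
\]
so that $\sum_ip_ix_+(i)=x_+(0)+A_+^{-1}B_+u$.
Choose $v\ne0$ with $v^\top A_+^{-1}B_+=0$.
Then $|v^\top x_+(i)|\ge|v^\top x_+(0)|$ for some $1\le i\le\deg p$.
Repeating this choice prevents convergence, so $h<\deg p$.

(iii) Let $\varphi_\delta(T)$ be the trace of $\Phi(T)$ for $(A+\delta I,B)$, and let $\psi(T)=\trace e^{AT}$.
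Schur stability gives $|\varphi_0|,|\varphi_\delta|\le n$ on $[0,h]$.
Since $\dot\Phi=e^{AT}C$, we have $\dot\varphi_\delta=e^{\delta T}(\dot\varphi_0+\delta\psi)$.
Integration by parts yields
\[
\delta\int_0^he^{\delta s}(\psi+n)\,ds
=\varphi_\delta(h)-e^{\delta h}\varphi_0(h)+\delta\int_0^he^{\delta s}(\varphi_0+n)\,ds
\le3ne^{\delta h}\le9n .
\]
The assumption on the spectrum gives $\psi(s)+n\ge e^{\beta s}$, which proves the claim.
\end{proof}

\emph{Case (a).} Apply parts (i) and (ii) of the lemma to the true plant.

\emph{Case (b).} Apply part (iii) to the true plant, with $\beta=\alpha$ and $\delta=\min\{c_0\varepsilon,1/h\}$.
If $\delta=1/h$, it gives $\alpha h\le18n$. Otherwise $e^{\alpha h}\le1+9n\alpha/(c_0\varepsilon)$.

To bound $h_{\rm td}$, evaluate \eqref{eq:fridman} at the true plant with $f=G\xi^i$.
With $\Psi=-\He(P_1C)\succ0$ and $|v|_R^2=v^\top Rv$, this gives
\begin{equation}\label{eq:td}
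h|Cx|_R^2\le x^\top\Psi x,\qquad h(x^\top P_1BKv)^2\le x^\top\Psi x\,|v|_R^2
\end{equation}
for all $x,v$. Consequently, $x^\top\Psi x\le2|x^\top P_1BKv|$ implies $|Cx|_R\le2|v|_R/h$.
Let $Av=\alpha v$ with $v\neq0$ real.
The premise holds for $x=v$, since $v^\top\Psi v=-2\alpha v^\top P_1v-2v^\top P_1BKv$.
It also holds for $x=C^{-1}BKv$, since then $x^\top\Psi x=-2x^\top P_1BKv$.
Hence $\alpha|v|_R=|Cv-BKv|_R\le4|v|_R/h$.

\emph{Case (c).} Let $\nu\ge2$. Place the entry $-c\varepsilon$ in the lower left corner of a largest Jordan block at zero.
For small fixed $c$, the resulting plant is consistent.
It has the eigenvalue $(c\varepsilon)^{1/\nu}e^{\mathrm i\pi/\nu}$, so part (i) gives $h^*=O(\varepsilon^{-1/\nu})$.

Let $\nu=1$, and put $\beta=c_0\varepsilon/2$.
For small $\varepsilon$ and $h\ge1/\beta$, part (iii) applies to $A=A_\tr+\beta I$ with $\delta=1/h$.
It gives $\beta h\le18n$, so $h^*=O(1/\varepsilon)$.

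\subsection{Proof of the lower bounds}
Consider the disturbed true plant $\dot x=G_\tr\xi+d$, with $\xi=(x,Kx_0)$.
We say that $h$ \emph{admits the level} $\gamma>0$ if there are $K$, a positive definite quadratic form $V$ and numbers $\rho_T\ge1$ such that
\begin{equation}\label{eq:level}
[V]\le\rho_T(\gamma^2\|d\|^2-\|\xi\|^2)\qquad\text{for all }T\in(0,h],\ x_0\text{ and }d .
\end{equation}
A fixed change of state coordinates changes $\gamma$ by at most a constant factor.

\begin{lemma}\label{lem:level}
If $h$ admits the level $\gamma$ and $\varepsilon\gamma\le1/3$, then $h_{\rm c}(\varepsilon)\ge h$.
\end{lemma}
\begin{proof}
We verify (D1) and (D2) for $V=x^\top Px$.
A consistent plant corresponds to a disturbance with $|d|\le\varepsilon|\xi|$. So $[V]\le-\frac89\|\xi\|^2$, and $T\to0$ gives (D1).

Since $\hat G\pm E\Delta F\in\mathbb B(\varepsilon)$ for all $\|\Delta\|\le1$, we have $\|E\|\le b:=\varepsilon/\|F\|$.
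Write $G_\tr=\hat G+E\Delta_\tr F$.
Then \eqref{eq:aux} is the true plant with $d=E(w-\Delta_\tr z)$.
Here $|d|^2\le2b^2(|w|^2+|z|^2)$ and $b|z|\le\varepsilon|\xi|$.
With $1/\mu=3\rho_T\gamma^2b^2$, the left side of (D2) is at most
\[
\rho_T\big((5\gamma^2\varepsilon^2-1)\|\xi\|^2-\gamma^2b^2\|w\|^2\big)\le-\tfrac49\|\xi\|^2-\gamma^2b^2\|w\|^2 .
\]
For fixed $T$, $|x_0|^2\le c(\|x\|^2+\|\dot x\|^2)\le c(\|\xi\|^2+\|w\|^2)$. Thus (D2) holds.
\end{proof}

\begin{lemma}\label{lem:contr}
Consider any system $\dot x=Ax+BKx_0+d$.
Suppose that, for $0\le t\le T\le h$,
\[
\|\Phi(T)\|\le1-\sigma(T),\qquad\sigma(T)\ge\sigma_0T,\qquad\|e^{At}\|\le M(T),
\]
where $\sigma_0>0$. Then a positive multiple $V$ of $|x|^2$ satisfies $[V]\le\rho_T(\gamma^2\|d\|^2-\|\xi\|^2-T|x_0|^2)$ with
\[
\rho_T=\frac{\sigma(T)}{\sigma_0T},\qquad\gamma=\sqrt{5+\|K\|^2}\,\sup_{0<T\le h}\frac{TM(T)}{\sigma(T)} .
\]
\end{lemma}
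\begin{proof}
Write $\sigma=\sigma(T)\le1$, $M=M(T)$ and $b=3+\|K\|^2$.
For $t\le T$ we have $|x(t)-\Phi(t)x_0|\le M\sqrt T\|d\|$. Convexity of the square gives
\[
[\,|x|^2\,]\le-\sigma|x_0|^2+M^2T\|d\|^2/\sigma,\qquad
\|\xi\|^2+T|x_0|^2\le bT|x_0|^2+2M^2T^2\|d\|^2 .
\]
The claim follows with $V=b|x|^2/\sigma_0$.
\end{proof}

Note that $\rho_T=1$ when $\sigma(T)=\sigma_0T$.
The next lemma is a low-gain construction. Its last term will control the coupling to the unstable modes.

\begin{lemma}\label{lem:low}
Let $A_0$ be nilpotent of index $\nu$, and let $(A_0,B_0)$ be controllable.
There is $c\ge1$ with the following property.
For all $h\ge1$ and $H\ge ch$, there are a gain $K_H$ with $\|K_H\|\le c$ and a positive definite quadratic form $V_y$ such that, for $T\le h$, all solutions of $\dot y=A_0y+B_0K_Hy_0+g$ satisfy
\begin{equation}\label{eq:low}
[V_y]\le c\|g\|^2-H^{-2\nu}(\|y\|^2+T|y_0|^2)-H^2\|K_H\dot y\|^2 .
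\end{equation}
\end{lemma}
\begin{proof}
Put $A_0$ in Jordan form.
Let $\Lambda$ be the diagonal matrix that equals $\diag(H^{j-1},\dots,H,1)$ on each block of size $j$.
Then $\Lambda^{-1}A_0\Lambda=A_0/H$ and $\Lambda^{-1}B_0=\bar B+O(1/H)$.
Here $\bar B$ keeps the last row of $B_0$ in each block and is zero elsewhere.
By the Hautus test, $(A_0,\bar B)$ is controllable.
Choose $K_1$ with $A_0+\bar BK_1$ Hurwitz, and set $K_H=K_1\Lambda^{-1}/H$.
In the variables $s=t/H$, $\tilde y=\Lambda^{-1}y$ and $\tilde g=H\Lambda^{-1}g$,
\[
\tilde y'=A_0\tilde y+\bar BK_1\tilde y_0+\big(\tilde g+O(1/H)\tilde y_0\big).
\]
Regard the bracket as a disturbance.
In Lyapunov coordinates for $A_0+\bar BK_1$, Lemma~\ref{lem:contr} applies with a linear $\sigma$ on some fixed interval $[0,h_0]$.
For large $H$, the term $O(1/H)\tilde y_0$ is absorbed by the dissipation in $\tilde y_0$.
Moreover, $|\tilde y'|\le c(|\tilde y|+|\tilde y_0|+|\tilde g|)$.
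Hence a fixed positive definite form $\tilde V$ satisfies, for $T/H\le h_0$,
\[
[\tilde V]\le\int_0^{T/H}\big(c|\tilde g|^2-|\tilde y|^2-|\tilde y_0|^2-|K_1\tilde y'|^2\big)\,ds .
\]
Take $V_y=\tilde V/H$, and use $|\tilde g|\le H|g|$, $|\tilde y|\ge H^{1-\nu}|y|$ and $K_1\tilde y'=H^2K_H\dot y$.
\end{proof}

\emph{Case (a).}
Stabilizability gives $h_{\rm q}>0$, and \eqref{eq:decay} gives $h_{\rm c}\le h_{\rm q}$.
If $h<h_{\rm q}$, Lemma~\ref{lem:contr} in coordinates with $P=I$ shows that $h$ admits a finite level.
By Lemma~\ref{lem:level}, $h_{\rm c}(\varepsilon)\ge h$ for small $\varepsilon$.

In the remaining cases, $A_0$ is nilpotent and $(A_0,B_0)$ is controllable.
We take $h\ge1$ and write $d=(d_+,d_y,d_-)$. All constants are independent of $h$ and $H$.
The stable block can be added at the end, as follows.
Suppose that $u$ does not depend on $x_-$, and that a positive definite form $V$ in $(x_+,y)$ satisfies
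\begin{equation}\label{eq:partial}
[V]\le\gamma^2\|d\|^2-\|(x_+,y,u)\|^2,\qquad\gamma\ge1 .
\end{equation}
A Lyapunov equation for $A_-$ gives a form $V_-$ with $[V_-]\le c(\|u\|^2+\|d\|^2)-\|x_-\|^2$.
Then $(1+c)V+V_-$ shows that $h$ admits a level $O(\gamma)$.

\emph{Case (c).}
Lemma~\ref{lem:low} with $H=ch$ and $g=d_y$ gives \eqref{eq:partial} with $\gamma=O(h^\nu)$.
Lemma~\ref{lem:level} then gives $h_{\rm c}(\varepsilon)\ge c_1\varepsilon^{-1/\nu}$.

\emph{Case (b), general bound.}
Here $A_+$ has real spectrum in $(0,\alpha]$, and $B_+$ has a right inverse $B_+^\dagger$.
We let $x_+$ approach, very slowly, the equilibrium that belongs to the input $K_Hy$. Set
\[
\eta=\frac{e^{-2\alpha h}}{5h},\qquad\chi=x_++A_+^{-1}B_+K_Hy,\qquad u=K_Hy_0-B_+^\dagger(A_++\eta I)\chi_0 .
\]
If $\nu=0$, all terms involving $y$ are omitted. The closed loop is
\[
\dot\chi=A_+\chi-(A_++\eta I)\chi_0+f,\qquad\dot y=A_0y+B_0K_Hy_0+g,
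\]
where
\[
f=d_++A_+^{-1}B_+K_H\dot y-B_+K_H(y-y_0),\qquad g=d_y-B_0B_+^\dagger(A_++\eta I)\chi_0 .
\]
Since $\|K_H(y-y_0)\|\le h\|K_H\dot y\|$,
\begin{equation}\label{eq:fg}
\|f\|^2\le c(\|d\|^2+h^2\|K_H\dot y\|^2),\qquad\|g\|^2\le c(\|d\|^2+T|\chi_0|^2).
\end{equation}

The $\chi$-system has transition matrix $I-\eta\Gamma_+(T)$, with $\Gamma_+(T)=\int_0^Te^{A_+s}ds$.
Use Jordan coordinates with superdiagonal entries $1/(4h)$. This change of coordinates has condition number $O(h^n)$.
The nilpotent part $\mathcal N$ satisfies $\|e^{\mathcal Nt}-I\|\le1/2$ for $t\le h$. Hence, for $t\le T\le h$,
\[
\|e^{A_+t}\|\le\tfrac32e^{\alpha h},\qquad\He\Gamma_+(T)\succeq TI,
\]
and so
\[
\|I-\eta\Gamma_+(T)\|^2\le1-\eta T+\tfrac94\eta^2T^2e^{2\alpha h}\le1-\eta T/2 .
\]
Apply Lemma~\ref{lem:contr} with $\sigma(T)=\eta T/4$, and return to the original coordinates.
We obtain a positive definite form $V_\chi$ with
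\begin{equation}\label{eq:chi}
[V_\chi]\le\gamma_1^2\|f\|^2-\|\chi\|^2-T|\chi_0|^2,\qquad1\le\gamma_1=O(h^{n+1}e^{3\alpha h}).
\end{equation}

Add a constant multiple of \eqref{eq:chi} to \eqref{eq:low}, and insert \eqref{eq:fg}.
Choose the multiple large enough to absorb the term $T|\chi_0|^2$ coming from $g$.
The coefficient of $\|K_H\dot y\|^2$ is then at most $c\gamma_1^2h^2-H^2$.
It is nonpositive if $H$ is a large constant multiple of $h\gamma_1$.
The resulting form $V$ satisfies
\[
[V]\le c\gamma_1^2\|d\|^2-H^{-2\nu}\big(\|\chi\|^2+\|y\|^2+T|\chi_0|^2+T|y_0|^2\big).
\]
The bracket is at least a constant times $\|(x_+,y,u)\|^2$.
So a multiple of $V$ satisfies \eqref{eq:partial} with $\gamma=O(H^\nu\gamma_1)\le e^{(3(\nu+1)\alpha+o(1))h}$ as $h\to\infty$.
Lemma~\ref{lem:level} gives the general lower bound in (b).

\emph{Case (b), one simple unstable pole.}
Now $x_+$ is scalar, $y$ is absent, and $\Gamma_+(T)=(e^{\alpha T}-1)/\alpha$.
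For $0<\eta\le1$, take $u=K_+x_+(0)$ with $K_+=-(\alpha+\eta)B_+^\dagger$, and put $S=A_-^{-1}B_-K_+$.
Choose fixed coordinates for $x_-$ in which $\|e^{A_-T}\|\le e^{-bT}$ for some $b>0$.
Scale them so that $\|S\|\le1/2$ for all such $\eta$. If $x_-$ is absent, take $b=1$.
The coordinates $(x_+,x_-+Sx_+)$ have bounded condition number, and in them
\[
\Phi(T)=\begin{bmatrix}1-\eta\Gamma_+(T)&0\\-\eta\Gamma_+(T)S&e^{A_-T}\end{bmatrix}.
\]
Set $\eta=(1-e^{-bh})/\Gamma_+(h)\le1$.
The function $\Gamma_+$ is convex, $1-e^{-bT}$ is concave, and both vanish at zero.
Thus $\eta\Gamma_+(T)\le1-e^{-bT}$ on $[0,h]$, and therefore $\|\Phi(T)\|\le1-\eta\Gamma_+(T)/2$.

Apply Lemma~\ref{lem:contr} with $\sigma=\eta\Gamma_+/2$ and $M(T)=ce^{\alpha T}$.
Since $Te^{\alpha T}/\Gamma_+(T)\le1+\alpha T$, the interval $h$ admits a level $O(h/\eta)=O(he^{\alpha h})$.
Lemma~\ref{lem:level} gives $\alpha h_{\rm c}\ge\log(1/\varepsilon)-\log\log(1/\varepsilon)-O(1)$.
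This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
Theorem~\ref{thm:main} also shows what more accurate data can achieve with a constant gain.
The admissible sampling intervals become arbitrarily long exactly when the plant is not obstructed.
The required accuracy $1/\varepsilon$ is then polynomial in $h$ if $\alpha=0$, and exponential in $h$ if $\alpha>0$.
We have proved $h_{\rm c}/h^*\to1$ only in the special case stated in (b).

\section{Examples}
All bounds below are analytic; we report no solver experiments.

Consider $\dot x=x+u$ with $X=[1\ \ 0]$, $U=[0\ \ 1]$, $\dot X=[1\ \ 1]$, $B_d=1$, $Q_d=-I$, $S_d=0$ and $R_d=\varepsilon^2$.
Then $\Sigma_c=\mathbb B(\varepsilon)$.
A gain that achieves $h$ must satisfy $1+\varepsilon+K<0$ and $|1+K|(e^h-1)<2$. Hence $h^*\le\log(1+2/\varepsilon)$.
Multiplying the two inequalities in \eqref{eq:td} gives $h|K|\le2$, so $h_{\rm td}\le2$.

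For $h\ge2$, take $\eta=1/(e^h-1)$ and $K=-1-\eta$.
Apply Lemma~\ref{lem:contr} with $\sigma(T)=\eta(e^T-1)$ and $M(T)=e^T$, and then Lemma~\ref{lem:level}.
This gives $h_{\rm c}\ge h$ whenever $8(1+h)e^h\varepsilon\le1$.
Table~\ref{tab} lists the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
noise level $\varepsilon$&$10^{-3}$&$10^{-4}$&$10^{-6}$&$10^{-9}$\\\hline
conditions of \cite{source}, at most&$2$&$2$&$2$&$2$\\
Theorem~\ref{thm:design}, at least&$3.3$&$5.2$&$9.3$&$15.8$\\
any gain, at most&$7.7$&$10.0$&$14.6$&$21.5$
\end{tabular}
\caption{Bounds on the guaranteed MSI for $\dot x=x+u$.}\label{tab}
\end{table}

The linearized inverted pendulum $\ddot\theta=\alpha^2\theta+u$ behaves in the same way.
Under Assumption~\ref{ass:noise}, both $h_{\rm c}$ and $h^*$ are asymptotic to $\alpha^{-1}\log(1/\varepsilon)$, while $h_{\rm td}\le4/\alpha$.

Finally, the example in \cite{source} has the eigenvalues $0$ and $-0.1$, so it belongs to case (c) with $\nu=1$.
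The MSI bounds $142.6$, $28.5$ and $13.8$ reported there for $\bar d=0.001$, $0.005$ and $0.01$ are close to $0.14/\bar d$.
By Theorem~\ref{thm:main}, no gain can improve this order under Assumption~\ref{ass:noise}.

\section*{Appendix A: Proof of Theorem~\ref{thm:exact}}
\emph{Sufficiency.}
For $|x|=1$, $T\le h$ and $G\in\Sigma_c$, the tail of the series truncated in $y_r$ has norm at most $\eta_r$.
So $\Phi(T)x=x+Ty_r$ for some $|v|\le1$.
By homogeneity, \eqref{eq:sos} gives
\[
0\le V(\Phi(T)x,G)\le V(x,G)-T|x|^{2q}\qquad\text{for all }x .
\]
Taking $T=h$ and using compactness, we get $h|x|^{2q}\le V(x,G)\le c|x|^{2q}$.
Hence $V(\Phi(T)x,G)\le e^{-T/c}V(x,G)$, which proves uniform exponential stability.

\emph{Necessity, step 1: a contracting norm for one plant.}
We use two standard facts about a compact set of matrices \cite[Chapters~1 and~2]{jungers}.
First, in a block triangular form with irreducible diagonal blocks, the joint spectral radius is the largest joint spectral radius of a diagonal block.
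Second, an irreducible set with joint spectral radius $\varrho$ has a Barabanov norm, that is, a norm with $\max_M|Mx|_B=\varrho|x|_B$ for all $x$.

Fix $G\in\Sigma_c$.
Let $\mathcal M$ be the set of products $\Phi(T_j)\cdots\Phi(T_1)$ with $T_i\in(0,h]$ and duration $\sum T_i\in[h,2h]$.
This set is bounded, since $\|\Phi(T)\|\le1+cT$.
All infinite left products from $\mathcal M$ tend to zero, because $K$ achieves $h$.

Suppose that a diagonal block of the closure of $\mathcal M$ has $\varrho\ge1$.
At step $j\ge1$, choose an element of $\mathcal M$ whose block multiplies the Barabanov norm of the current vector by at least $1-2^{-j}$.
The product of these blocks does not tend to zero, which is a contradiction.
So $\mathcal M$ has joint spectral radius below one.

Every product $\Pi$ of duration $t$ splits into elements of $\mathcal M$ and a remainder of duration less than $h$.
Hence $\|\Pi\|\le ce^{-\sigma t}$ for some $\sigma>0$.
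Define $|x|_*=\sup_\Pi e^{\sigma t}|\Pi x|$, including the empty product.
Then $\|\Phi(T)\|_*\le e^{-\sigma T}\le1-4\beta T$ on $[0,h]$ for some $\beta>0$.

\emph{Step 2: a polynomial valid for arbitrarily short intervals.}
The function $\Theta(T)=(\Phi(T)-I)/T$ extends continuously to $T=0$.
Choose $\delta\in(0,h]$ with $\|\Theta(T)-\Theta(\delta)\|_*\le\beta$ for $T\le\delta$.
Then $M(T)=I+\max\{T,\delta\}\Theta(T)$ satisfies $\|M(T)\|_*\le1-3\beta\delta$ on $[0,h]$.
For all plants in a neighborhood of $G$, the bound $1-2\beta\delta$ holds.

The norm $|\cdot|_*$ can be approximated, within any factor above one, by a finite maximum $\max_i|l_i^\top x|$.
It can therefore be so approximated by $|x|_q=(\sum_i(l_i^\top x)^{2q})^{1/2q}$ for all large $q$.
We may thus assume that $\|M(T)\|_q\le1-\beta\delta$ on the same neighborhood, for all large $q$.
Now $\Phi(T)$ is a convex combination of $I$ and $M(T)$, and the weight of $M(T)$ is $\min\{1,T/\delta\}\ge T/h$.
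Hence the form $V(x)=|x|_q^{2q}$ satisfies $V(\Phi(T)x)\le(1-\beta\delta T/h)V(x)$.
In particular, on that neighborhood,
\begin{equation}\label{eq:strict}
V(x)>0,\qquad\frac{V(x+T\Theta(T)x)-V(x)}T<0\qquad(|x|=1,\ 0\le T\le h),
\end{equation}
where the quotient is extended continuously to $T=0$.

\emph{Step 3: all consistent plants.}
Cover the compact set $\Sigma_c$ by finitely many such neighborhoods, and choose a common $q$.
The inequalities \eqref{eq:strict} are linear in $V$.
A partition of unity therefore gives a form whose coefficients are continuous in $G$ and which satisfies \eqref{eq:strict} on all of $\Sigma_c$.
By strictness, compactness and the Weierstrass theorem, the coefficients can be taken polynomial in $G$.
On $\Omega$ we have $|y_r-\Theta(T)x|\le2\eta_r\to0$.
So, for large $r$ and after scaling,
\begin{equation}\label{eq:final}
V>0\quad\text{and}\quad\partial_rV\le-2\quad\text{on }\Omega .
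\end{equation}
The Positivstellensatz now gives \eqref{eq:sos} for large $\ell$. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:exactdesign}}
If \eqref{eq:sosdesign} holds, then $p(K)>0$ for some $K\in\mathcal K$.
For every such $K$, the sufficiency argument of Appendix~A applies to $V(\cdot,\cdot,K)/p(K)$.

Conversely, let $K_0$ achieve $h$, and choose $b$ with $K_0$ in the interior of $\mathcal K$.
Take $V_0(x,G)$ and $r$ satisfying \eqref{eq:final} at $K=K_0$.
By compactness, for large $M$,
\[
-\partial_rV_0>1-M\|K-K_0\|_F^2\quad\text{on }\Omega\times\mathcal K .
\]
The polynomials $s_j(K)=(1-\|K-K_0\|_F^2/(9\kappa^2))^j$ are positive on $\mathcal K$.
After normalization, the measures $s_j\,dK$ on $\mathcal K$ converge to the point mass at $K_0$.
Hence $p=s_j\,(1-M\|K-K_0\|_F^2)$ has a positive integral for large $j$.
With $V=s_jV_0$, both $V$ and $-\partial_rV-p$ are positive on $\Omega\times\mathcal K$.
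Divide $V$ and $p$ by $\int_{\mathcal K}p$, and apply the Positivstellensatz. \qed

\end{document}
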